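# Computing the sample size for testing M convex hypotheses up to closeness: a sharp ln M threshold at small risk, unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger, Juditsky and Nemirovski showed how to compute, by convex programming, a number of observations sufficient to decide on $M$ convex hypotheses, up to a given closeness relation, with risk $\epsilon$. For large $M$ and small $\epsilon$, their number is within a factor of about $2\ln M/\ln(1/\epsilon)$ of the minimax sample size. We determine how far this can be improved for polytopal hypotheses in their three basic observation schemes. Assuming $\mathrm{NP}\neq\mathrm{RP}$, and letting first $M\to\infty$ and then $\epsilon\to0$, the best constant that a polynomial-time algorithm can put in place of $2$ is $1$ for Poisson and Discrete observations and $1/4$ for Gaussian observations. The upper bound is unconditional. When all hypotheses must be separated, a factor $o(\ln M)$ is impossible under the Exponential Time Hypothesis. The results concern computing a valid sample size, not the cost of running a test.

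## 1 Introduction

Consider two results on testing convex hypotheses in a good observation scheme [1, 2]. In both, $\epsilon\in(0,1/4)$, and $K_\epsilon$ is the least number of i.i.d. observations with which some test has risk at most $\epsilon$.

**Theorem A.** *For two hypotheses, convex programming yields a test and a sample size at which its risk is at most $\epsilon$. This sample size does not exceed $\big\lceil \frac{2\ln(1/\epsilon)}{\ln(1/(4\epsilon))}K_\epsilon\big\rceil$.*

**Theorem B.** *For $M$ hypotheses and an arbitrary closeness relation, the same holds with the bound $\big\lceil \frac{2\ln(M/\epsilon)}{\ln(1/(4\epsilon))}K_\epsilon\big\rceil$.*

**Similarity.** Both results are *operational* in the sense of [1]. They give no formula for $K_\epsilon$. Instead, an efficient computation tells the statistician in advance how many observations are enough.

**Difference.** The loss in A is a constant, while the loss in B grows as $\ln M$.

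It is well known that $M$ hypotheses can require $\ln M$ times as many observations as their hardest pair. This does not show that the loss in B is necessary, since a better computation might recognize the problems for which it happens. We show that such recognition is computationally hard, and we find the leading constant at which it becomes possible.

The pairwise approach goes back to Le Cam and Birgé [3, 4]. Its computational form was developed in [2] and continued in [5, 6, 7]. A gap of order $\ln M$ also appears in the standard sample complexity bounds for $M$ simple hypotheses; see, e.g., [8]. To the best of our knowledge, the published literature contains neither a hardness result for the factor in Theorem B nor an improvement of its small-risk leading constant for general problems. The standard tools we use are credited where they appear.

Section 2 states the results. Section 3 proves the lower bounds. Section 4 describes the matching procedure, which replaces pairs of hypotheses with stars of bounded size. The proofs of its two supporting propositions are in the appendix.

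## 2 Situation and main result

### 2.1 Assumptions and goal

We work with one of three observation schemes (o.s.), each with a parameter set $\mathcal M\subset\mathbb R^d$.

- *Gaussian:* $\mathcal M=\mathbb R^d$ and $\omega\sim\mathcal N(\mu,I_d)$.
- *Poisson:* $\mathcal M=\mathbb R^d_{++}$, and the entries of $\omega$ are independent Poisson variables with means $\mu_\ell$.
- *Discrete:* $\mathcal M$ is the set of positive probability vectors, and $\omega$ is the $\ell$-th standard basis vector with probability $\mu_\ell$.

For $\mu\in\mathrm{cl}\,\mathcal M$, let $P_\mu^K$ be the law of $K$ independent observations. For $z\in\mathrm{cl}\,\mathcal M$ and $y\in\mathcal M$ we have $\mathrm{KL}(P_z^K\|P_y^K)=K\,D(z\|y)$, where

$$
D(z\|y)=\begin{cases}\frac12\|z-y\|_2^2,&\text{Gaussian o.s.},\\[2pt] \sum_\ell\big[z_\ell\ln(z_\ell/y_\ell)-z_\ell+y_\ell\big],&\text{Poisson and Discrete o.s.}\end{cases}
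$$

The function $D$ is jointly convex.

A *testing problem* consists of nonempty convex compact sets $X_1,\dots,X_M\subset\mathcal M$ and a symmetric $0/1$ matrix $\mathcal C$ with zero diagonal. Indices $i,j$ are *far* if $\mathcal C_{ij}=1$, and we then require $X_i\cap X_j=\emptyset$. The far pairs are the edges of a graph $\mathcal G$. The case of complete $\mathcal G$ is called *full separation*.

A test, possibly randomized, outputs a set $\mathcal A$ of accepted indices. Its *risk* is

$$
\max_j\sup_{\mu\in X_j}P^K_\mu\{j\notin\mathcal A,\text{ or }\mathcal A\text{ contains an index far from }j\}.
$$

Let $K_\epsilon$ be the least $K\ge1$ for which some test has risk at most $\epsilon$. Deleting from $\mathcal A$ all indices that have a far partner in $\mathcal A$ does not increase the risk. We may therefore assume that *$\mathcal A$ is always an independent set of $\mathcal G$*.

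In computational statements, $\epsilon$ is a fixed rational number and the $X_j$ are polytopes given by rational linear inequalities.

**Definition.** A *certifying procedure with factor $F$* is a polynomial-time algorithm which, given a testing problem, outputs an integer $\widehat K$ with

$$K_\epsilon\le\widehat K\le F(M)K_\epsilon .$$

Let $\gamma(\epsilon)$ be the infimum of $\limsup_{M\to\infty}F(M)/\ln M$ over all such procedures.

Theorem B gives $\gamma(\epsilon)\le2/\ln(1/(4\epsilon))$. Our goal is to find $\gamma(\epsilon)$ for small $\epsilon$.

### 2.2 Main result

Let $\mathrm{ErfInv}(\epsilon)$ be the upper $\epsilon$-quantile of $\mathcal N(0,1)$. Put

$$
\begin{array}{lll}
\varkappa=4,& I(\epsilon)=2\,\mathrm{ErfInv}^2(\epsilon)&\text{(Gaussian o.s.)},\\[2pt]
\varkappa=1,& I(\epsilon)=(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}&\text{(Poisson and Discrete o.s.)}.
\end{array}
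$$

**Theorem 2.1.** *Fix one of the three schemes and $\epsilon\in(0,1/4)$.*

*(i) If $\mathrm{NP}\ne\mathrm{RP}$, then for every integer $b\ge5$*

$$\gamma(\epsilon)\ge\frac{(1-\epsilon)(1-4/b)}{\varkappa\ln(16b/\epsilon)}.\tag{1}$$

*(ii) For every $c>1/I(\epsilon)$ there is a certifying procedure with factor $c\ln M+C$. The constant $C$ and the degree of the polynomial running time depend only on $c$ and $\epsilon$.*

*Consequently, if $\mathrm{NP}\neq\mathrm{RP}$,*

$$
\lim_{\epsilon\to0}\gamma(\epsilon)\ln(1/\epsilon)=\begin{cases}1/4,&\text{Gaussian o.s.},\\ 1,&\text{Poisson and Discrete o.s.}\end{cases}
$$

The last claim follows by taking $b=\lceil\ln(1/\epsilon)\rceil$ in (1) and using $I(\epsilon)\sim\varkappa\ln(1/\epsilon)$.

The proof of (i) uses the freedom to choose $\mathcal C$. Under a different complexity assumption, the logarithm remains necessary without this freedom.

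**Theorem 2.2.** *Fix one of the three schemes and $\epsilon\in(0,1/4)$. Suppose that full separation problems admit a certifying procedure with factor $o(\ln M)$. Then there is a constant $a$ such that, for every fixed $k$, the $k$-Clique problem on $n$-vertex graphs is solvable in time $O_k(n^a)$. In particular, the Exponential Time Hypothesis fails.*

**Remarks.**

1. The lower bounds apply to every efficient construction which, like that of [1], returns a test together with a sample size at which the test has risk at most $\epsilon$. The form of the test is immaterial. They do not exclude efficient tests that perform better than can be efficiently certified.
2. The procedure in Theorem 2.1(ii) computes a sufficient sample size. The corresponding test exists by the minimax theorem, and we do not claim an efficient implementation of it. The constant $C$ and the degree of the polynomial are very large.
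3. For fixed $\epsilon$, the two bounds on $\gamma(\epsilon)$ do not coincide. They match as $\epsilon\to0$.

## 3 Lower bounds

### 3.1 The construction

**Strategy.** Each hypothesis is the product of a polytope of *locations* and a single *signature*. The location is observed accurately, and the signature only weakly. If every location is compatible with just a few hypotheses, the signature suffices to choose among them. If some location is compatible with many hypotheses, about $\ln M$ times more observations are needed. Deciding whether such a location exists will be hard.

Fix an integer $b\ge5$. Choose rational numbers $a_0,a_1$ and a rule for *marking* an observed entry as follows.

- *Gaussian o.s.* Take $a_0=0$ and $a_1>0$ with $\ln(8b/\epsilon)\le a_1^2/8\le\ln(16b/\epsilon)$. Mark an entry if it exceeds $a_1/2$.
- *Poisson o.s.* Take $a_1=\epsilon/(8b)$ and $\ln(8b/\epsilon)\le a_0\le\ln(16b/\epsilon)$. Mark an entry if it is zero.

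In both cases, an entry with mean $a_1$ is left unmarked with probability at most $\epsilon/(8b)$. An entry with mean $a_0$ is marked with probability at most $\epsilon/(8b)$. Moreover,

$$D(a_1\|a_0)\le\Delta:=\varkappa\ln(16b/\epsilon).\tag{2}$$

Let $\sigma^j\in\mathbb R^M$ have $j$-th entry $a_1$ and all other entries $a_0$. Given nonempty polytopes $Y_1,\dots,Y_M\subset[0,1]^N$, put $R=\lceil32N^3/\epsilon\rceil$ and

$$X_j=\big\{[\,R(\mathbf 1+\theta);\ R(2\cdot\mathbf 1-\theta);\ \sigma^j\,]:\ \theta\in Y_j\big\}.\tag{3}$$

These sets are pairwise disjoint. In the Gaussian and Poisson schemes set $T=1$.

For the *Discrete o.s.*, start from the Poisson sets (3). All their points have the same sum of entries $T=3RN+a_1+(M-1)a_0$. Divide them by $T$.

Below, $\alpha(\cdot)$ denotes the independence number of a graph.

**Lemma 3.1.** *Consider these hypotheses with an arbitrary graph $\mathcal G$ of far pairs.*

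*(i) Suppose there is a Borel map $\hat\theta\mapsto S(\hat\theta)\subset\{1,\dots,M\}$ with the following property. Whenever $\theta\in Y_j$ and $\|\hat\theta-\theta\|_\infty<1/(2N)$, the set $S(\hat\theta)$ contains $j$, and the subgraph of $\mathcal G$ it induces has an orientation with all out-degrees less than $4b$. Then $K_\epsilon\le(1+o(1))T$ as $M\to\infty$.*

*(ii) If the polytopes $Y_j$, $j\in S$, have a common point, then*

$$K_\epsilon\ge\frac T\Delta\Big[(1-\epsilon)\ln\frac{|S|}{\alpha(\mathcal G)}-\ln2\Big].$$

**Proof.** (i) In the Gaussian and Poisson schemes, use one observation $\omega$ and put $\hat\theta_\ell=\omega_\ell/R-1$ for $\ell\le N$. This estimate is unbiased with variance at most $2/R$. By Chebyshev's inequality, $\|\hat\theta-\theta\|_\infty<1/(2N)$ except with probability $8N^3/R\le\epsilon/4$.

Orient the subgraph on $S(\hat\theta)$ as in the premise; if this is impossible, accept nothing. Call an index $i$ marked if the $i$-th entry of the last block of $\omega$ is marked. Accept $i\in S(\hat\theta)$ if $i$ is marked and none of its out-neighbors is. No two far indices are then accepted.

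The marks are independent of $\hat\theta$. Given an accurate $\hat\theta$, the true index is accepted unless one of at most $4b$ specified marks is wrong. Hence the risk is at most $\epsilon/4+\epsilon/2$.

In the Discrete scheme, the sum of a $\mathrm{Poisson}(T)$ number of observations is exactly the Poisson observation above. A budget of $\lceil T+T^{2/3}\rceil$ observations is exceeded with probability at most $T^{-1/3}$. For large $M$ this is at most $\epsilon/4$.

(ii) Let $\mu^j\in X_j$, $j\in S$, correspond to a common point $\theta$. Define $\mu^0$ in the same way with last block $a_0\mathbf 1$, normalized to a probability vector in the Discrete case. By (2), $D(\mu^j\|\mu^0)\le\Delta/T$. In the Discrete case this uses the identity

$$D(T\mu\|T'\mu')=T\,D(\mu\|\mu')+D(T\|T')$$

for probability vectors $\mu,\mu'$.

Take a test with $K$ observations and risk at most $\epsilon$. Since $|\mathcal A|\le\alpha(\mathcal G)$, some $j\in S$ is accepted with $P_{\mu^0}^K$-probability at most $\alpha(\mathcal G)/|S|$. Under $P^K_{\mu^j}$ it is accepted with probability at least $1-\epsilon$. Data processing gives

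$$K\Delta/T\ge(1-\epsilon)\ln\big(|S|/\alpha(\mathcal G)\big)-\ln2.\qquad\square$$

### 3.2 Testing up to closeness: proof of Theorem 2.1(i)

We use the theorem of Håstad and Zuckerman [9, 10]: *for every $\eta\in(0,1/2)$, it is NP-hard to distinguish $M$-vertex graphs $\Gamma$ with $\alpha(\Gamma)\le M^\eta$ from those with $\alpha(\Gamma)\ge M^{1-\eta}$.* Put $\eta=1/b$.

**1°. The far pairs.** We need a graph that is locally sparse and has no large independent set. As in Erdős's classical argument [11], a random graph will do. Draw the edges of $\mathcal G$ independently with probability $p$, where $p$ is a power of $2$ in $(M^{-2\eta}/2,M^{-2\eta}]$. With probability $1-o(1)$:

- **(G1)** $\alpha(\mathcal G)\le M^{3\eta}$;
- **(G2)** every set of $u$ vertices, $1\le u\le M^\eta$, spans fewer than $2bu$ edges.

Indeed, the expected number of independent sets of size $u=\lceil M^{3\eta}\rceil$ is at most $\exp\{u\ln M-pu(u-1)/2\}=o(1)$. The probability that (G2) fails is at most

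$$\sum_{1\le u\le M^\eta}M^u\Big(\frac{eup}{4b}\Big)^{2bu}\le\sum_{u\ge1}M^{-u}=o(1).$$

Under (G2), any subgraph on at most $M^\eta$ vertices has an orientation with out-degrees less than $4b$. To obtain it, repeatedly remove a vertex of degree less than $4b$, directing its remaining edges outward.

**2°. The locations.** Given $\Gamma$, take $N=M$ and

$$Y_j=\{\theta\in[0,1]^M:\ \theta_j=1,\ \theta_i=0\text{ for all $\Gamma$-neighbors }i\text{ of }j\}.$$

Let $S(\hat\theta)$ consist of those $j$ for which $\hat\theta_j>1/2$ and $\hat\theta_i<1/2$ for all $\Gamma$-neighbors $i$ of $j$. This set is independent in $\Gamma$, and it contains the true index when $\hat\theta$ is accurate.

Assume (G1) and (G2). If $\alpha(\Gamma)\le M^\eta$, Lemma 3.1(i) gives $K_\epsilon\le(1+o(1))T$.

If $\Gamma$ has an independent set $S$ of size at least $M^{1-\eta}$, the indicator vector of $S$ lies in every $Y_j$ with $j\in S$. Lemma 3.1(ii) then gives $K_\epsilon\ge(c_b-o(1))T\ln M$, where $c_b$ is the right-hand side of (1).

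**3°. Conclusion.** Suppose a procedure has $\limsup F(M)/\ln M<c<c_b$. For large $M$, comparing its output with $cT\ln M$ distinguishes the two cases with probability $1-o(1)$. Hence $\mathrm{NP}\subset\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. $\square$

### 3.3 Full separation: proof of Theorem 2.2

We use Lin's gap reduction [12]. *There is a polynomial-time algorithm, with exponent independent of $k$, with the following property. Given $k\equiv5\pmod 6$ and a graph on $n\ge n_0(k)$ vertices, it builds a bipartite graph with sides $V_1,V_2$. If the input has a $k$-clique, then some $\nu=\binom k2$ vertices of $V_1$ have at least $n^{6/(k+1)}$ common neighbors. Otherwise, every $\nu$ vertices of $V_1$ have at most $(k+1)!$ common neighbors.* Other values of $k$ reduce to these by adding vertices adjacent to everything.

Index the hypotheses by the $M$ vertices of $V_2$ of degree at least $\nu$. If $M<n^{6/(k+1)}$, there is no clique and we stop. Otherwise take $\mathcal G$ complete, $b=(k+1)!$, $N=|V_1|$, and

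$$Y_j=\Big\{\theta\in[0,1]^{V_1}:\ \sum_\ell\theta_\ell=\nu,\ \ \theta_\ell=0\text{ unless $\ell$ is adjacent to }j\Big\}.$$

The $\nu$-th largest entry of any $\theta\in Y_j$ is at least $1/N$. So if $\|\hat\theta-\theta\|_\infty<1/(2N)$, the $\nu$ largest entries of $\hat\theta$ sit at neighbors of $j$. Let $S(\hat\theta)$ be the set of common neighbors of these $\nu$ vertices.

If there is no $k$-clique, then $|S(\hat\theta)|\le b$, and Lemma 3.1(i) gives $K_\epsilon\le(1+o(1))T$.

If there is one, apply Lemma 3.1(ii) to the indicator vector of the $\nu$ vertices supplied by the reduction. Since $\alpha(\mathcal G)=1$ and $M\le n^{O(1)}$, we get $K_\epsilon\ge c(k)T\ln M$ for large $n$, with $c(k)>0$.

A procedure with factor $o(\ln M)$ separates these cases for all large $n$, in time $O_k(n^a)$ with $a$ independent of $k$.

Finally, 3-colorability of a graph on $v$ vertices reduces to $k$-Clique on at most $k3^{\lceil v/k\rceil}$ vertices [13, Chapter 14]. Taking $k$ large contradicts the Exponential Time Hypothesis. $\square$

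## 4 Upper bound: stars in place of pairs

### 4.1 Why pairs do not suffice

The constant $2$ in Theorem B cannot in general be reduced by a finer comparison with the hardest pair.

Consider Discrete hypotheses $(\chi,i)$ with color $\chi\in\{1,2\}$ and $i\le m$. Two hypotheses are far when their colors differ. An observation consists of a uniformly random color and a random subset of $\{1,\dots,m\}$. Each index enters the subset independently with probability $\epsilon$, except that the true index is forced in when the displayed color is the true one.

Any far pair can be tested from one observation with risk $\epsilon/2$: accept the member having the displayed color if its index is in the subset, and the other member otherwise.

Now take $K$ observations, of which $K_\chi$ display color $\chi$. Compare the uniform mixture over hypotheses of color $\chi$ with the law in which nothing is forced. Given the displayed colors, the likelihood ratio has variance at most $\epsilon^{-K_\chi}/m$. For fixed $\delta>0$ and $K\le(2-\delta)\ln m/\ln(1/\epsilon)$, this tends to zero in probability for both colors. Thus

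$$K_\epsilon\ge(2-o(1))\ln M/\ln(1/\epsilon).$$

An arbitrarily small perturbation makes all probabilities positive.

### 4.2 Stars

We introduce the following notation.

- In the Gaussian o.s., $\mathcal U=\mathbb R^d$, $h^2(z,u)=\frac14\|z-u\|_2^2$ and $\langle v,w\rangle_u=v^Tw$.
- In the other two schemes, $\mathcal U=\mathbb R^d_{++}$, $h^2(z,u)=\sum_\ell(\sqrt{z_\ell}-\sqrt{u_\ell})^2$ and $\langle v,w\rangle_u=\sum_\ell v_\ell w_\ell/u_\ell$.

Write $\|\cdot\|_u$ for the associated norm. In all cases $h$ is a metric, $h^2$ is jointly convex, and $h^2\le D$.

**Definition.** Let $n,t$ be positive integers and $\rho,\beta,\lambda>0$. An *$n$-star with parameters $(\rho,\beta,\lambda,t)$* consists of an index $j$, indices $j_1,\dots,j_t$ far from $j$ (repetitions allowed), and points

$$x\in X_j,\qquad y_i\in X_{j_i},\qquad z_i\in\mathrm{cl}\,\mathcal M,\qquad u_0,u_1,\dots,u_t\in\mathcal U$$

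such that

$$
\begin{array}{lll}
(a)& nD(z_i\|y_i)\le\rho, & 1\le i\le t,\\[2pt]
(b)& nh^2(z_i,u_i)\le\beta^2,\quad nh^2(x,u_0)\le\beta^2, & 1\le i\le t,\\[2pt]
(c)& n\big\|\sum_{i=1}^t g_i(u_i-u_0)\big\|_{u_0}^2\le\lambda\|g\|_2^2 & \text{for all }g\in\mathbb R^t.
\end{array}\tag{4}
$$

For fixed indices, (4) is a system of convex constraints. In particular, the left-hand side of $(c)$ is a convex quadratic form or a sum of quadratic-over-linear functions.

For large $t$, conditions $(b)$ and $(c)$ force the *mixture* of the laws $P^n_{z_i}$ to be close to $P_x^n$, although no individual $z_i$ need be close to $x$. Condition $(a)$ then bounds a one-sided divergence, where the pairwise construction uses the Hellinger affinity. This is the source of the gain.

**Proposition 4.1.** *For every $\rho\in(0,I(\epsilon))$ there is $\beta>0$ with the following property. If an $n$-star with parameters $(\rho,\beta,\lambda,t)$ exists and $t\ge e^\lambda/\beta^2$, then $K_\epsilon>n$.*

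**Proposition 4.2.** *For all $\rho,\beta>0$ and $\delta\in(0,1)$ there is $\lambda=\lambda(\rho,\beta,\delta)$, and for every $t$ there is $L_0=L_0(\epsilon,\rho,\beta,\delta,t)$, with the following property. If $L\ge\max\{L_0,\ln(4M/\epsilon)\}$ and*

$$K_\epsilon>\big\lceil(1+\delta)nL/\rho\big\rceil,$$

*then there is an $n$-star with parameters $(\rho,\beta,\lambda,t)$.*

Both propositions hold for arbitrary convex compact sets. It is essential that $\lambda$ does not depend on $t$, and that none of the constants depends on $M$, $d$ or $n$.

### 4.3 The procedure: proof of Theorem 2.1(ii)

**1°. Parameters.** Choose, in this order:

- $\rho<\rho'<I(\epsilon)$ and $\delta\in(0,1)$ with $(1+\delta)/\rho\le c$;
- $\beta'$ from Proposition 4.1 applied to $\rho'$, and $\beta=\beta'/2$;
- $\lambda=\lambda(\rho,\beta,\delta)$, $\lambda'=\lambda+1$, and an integer $t\ge e^{\lambda'}/\beta'^2$;
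- an integer $L\ge\max\{L_0,\ln(4M/\epsilon)\}$ with $L=\ln M+O(1)$.

All parameters may be taken rational.

**2°. Checking a given $n$.** For each of the at most $M^{t+1}$ choices of indices, approximately minimize the largest violation of (4). Constraint $(c)$ is evaluated through the largest eigenvalue of a $t\times t$ Gram matrix.

The search can be confined to a box. Let "poly" denote a polynomial in the input length and $\ln n$. In the Poisson and Discrete schemes, the star constructed in Appendix A.3 satisfies $m/B\le u_i\le Bm$ for some $m\in X_j$ and a constant $B$. It also satisfies $nh^2(z_i,u_i)\le\beta^2/4$. By convexity, it remains a star when each $z_i$ is moved a fraction $2^{-\mathrm{poly}}$ of the way toward $y_i$. Condition $(a)$ bounds $z_i$ from above. So all entries may be restricted to $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. In the Gaussian scheme, $(a)$ and $(b)$ bound their magnitudes by $2^{\mathrm{poly}}$.

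On this box the constraint functions are efficiently computable and have Lipschitz constants $2^{\mathrm{poly}}$. The Ellipsoid method [14] therefore establishes in polynomial time one of two statements:

- **yes:** there is an $n$-star with parameters $(\rho',\beta',\lambda',t)$, so $K_\epsilon>n$ by Proposition 4.1;
- **no:** the box contains no $n$-star with parameters $(\rho,\beta,\lambda,t)$, so $K_\epsilon\le\lceil(1+\delta)nL/\rho\rceil$ by Proposition 4.2.

**3°. Search.** By doubling and bisection, find an $n$ with answer "no" such that either $n=1$ or the answer for $n-1$ is "yes". This does not require the answers to be monotone in $n$.

The search takes $O(1+\ln K_\epsilon)$ checks. This number is polynomial: disjoint rational polytopes are at distance at least $2^{-\mathrm{poly}}$, so the pairwise test of [1] gives $K_\epsilon\le2^{\mathrm{poly}}$, with poly now a polynomial in the input length alone.

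Output $\widehat K=\lceil(1+\delta)nL/\rho\rceil$. Then $n\le K_\epsilon\le\widehat K$, and hence $\widehat K\le(c\ln M+C)K_\epsilon$. $\square$

## Appendix A. Proofs

### A.1 Proof of Proposition 4.1

**1°.** We use the second moment method in the form familiar from minimax detection [15]. Let $Q_u$ be the law of $n$ Gaussian observations with mean $u$ in the Gaussian o.s., and of $n$ *Poisson* observations with mean $u$ in the other two schemes.

The Hellinger affinity of $Q_z$ and $Q_u$ is $\exp\{-nh^2(z,u)/2\}$. Hence the total variation distance satisfies $\mathrm{TV}(Q_z,Q_u)\le\sqrt n\,h(z,u)$. Direct computation also gives

$$\int\frac{dQ_{u_i}}{dQ_{u_0}}\,\frac{dQ_{u_k}}{dQ_{u_0}}\,dQ_{u_0}=e^{G_{ik}},\qquad G_{ik}=n\langle u_i-u_0,u_k-u_0\rangle_{u_0}.$$

By $(c)$, $0\preceq G\preceq\lambda I$. By the Schur product theorem, the $r$-th entrywise power of $G$ has spectral norm at most $\lambda^r$. Therefore

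$$\chi^2\Big(\frac1t\sum_iQ_{u_i}\,\Big\|\,Q_{u_0}\Big)=\frac1{t^2}\sum_{i,k}\big(e^{G_{ik}}-1\big)\le\frac{e^\lambda-1}t\le\beta^2 .$$

Together with $(b)$, this yields $\mathrm{TV}(\frac1t\sum_iQ_{z_i},Q_x)\le3\beta$.

In the Discrete o.s., $x$ and the $z_i$ are probability vectors. Under $Q_x$ and under each $Q_{z_i}$, the total count is $\mathrm{Poisson}(n)$, which is at least $n$ with probability at least $1/2$. Given that the total is $k$, the summed counts are those of $k$ Discrete observations. Since total variation is nondecreasing in the sample size, in all three schemes

$$\mathrm{TV}\Big(\frac1t\sum_iP^n_{z_i},\,P^n_x\Big)\le6\beta.\tag{5}$$

**2°.** Suppose a test with $n$ observations has risk at most $\epsilon$. It accepts $j$ with probability at least $1-\epsilon$ under $P_x^n$, and at most $\epsilon$ under each $P^n_{y_i}$. By (5), for some $i$ it accepts $j$ with probability at least $1-\epsilon-6\beta$ under $P^n_{z_i}$. Assume $\beta<1/24$.

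In the Poisson and Discrete schemes, $(a)$ and data processing give

$$\rho\ge\mathrm{KL}\big(\mathrm{Bernoulli}(1-\epsilon-6\beta)\,\|\,\mathrm{Bernoulli}(\epsilon)\big).$$

In the Gaussian scheme, $(a)$ and the Neyman–Pearson lemma give

$$\rho\ge\tfrac12\big[\mathrm{ErfInv}(\epsilon+6\beta)+\mathrm{ErfInv}(\epsilon)\big]^2 .$$

In each case the right-hand side tends to $I(\epsilon)>\rho$ as $\beta\to0$. For small $\beta$ this is a contradiction. $\square$

### A.2 A lemma on nearly orthogonal vectors

The proof of the following lemma is an energy argument of the kind used for weak regularity lemmas [16].

**Lemma A.1.** *Let $v^k$, $k\in U_0$, be finitely many vectors of norm at most $r$ in a Euclidean space, with positive weights $q_k$. For nonempty $U\subset U_0$, let $q(U)$ be its total weight and $v^U$ its weighted mean. For every $t$ there are a set $U\subset U_0$ with*

$$q(U)\ge c_t\,q(U_0),\qquad c_t=(8t^2)^{-4t^4},$$

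*and indices $k_1,\dots,k_t\in U$ such that the Gram matrix of the vectors $v^{k_i}-v^U$ is $\preceq5r^2I$.*

**Proof.** Scale so that $r=1$. Let $\Sigma_U$ be the covariance of $v^k$ under the normalized weights on $U$, so that $\mathrm{Tr}\,\Sigma_U\le1$. Start with $U=U_0$.

Suppose $\Sigma_U$ has a unit eigenvector $e$ with eigenvalue greater than $t^{-2}$. The variable $\xi=\langle e,v^k-v^U\rangle$ is centered and $|\xi|\le2$, so $\mathbf E|\xi|\ge1/(2t^2)$. Split $U$ into $\{\xi>0\}$ and $\{\xi\le0\}$. Each part has relative weight at least $1/(8t^2)$.

The variance between the two parts is at least $(\mathbf E|\xi|)^2\ge1/(4t^4)$. So on one of the parts the trace of the covariance is smaller than $\mathrm{Tr}\,\Sigma_U$ by at least $1/(4t^4)$. Replace $U$ with that part. After at most $4t^4$ such steps, $\Sigma_U\preceq t^{-2}I$.

Now draw $k_1,\dots,k_t$ independently from the normalized weights on $U$. The diagonal entries of the Gram matrix are at most $4$. The expected sum of squares of its off-diagonal entries is at most $t^2\,\mathrm{Tr}\,\Sigma_U^2\le1$. Some draw therefore has spectral norm at most $5$. $\square$

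### A.3 Proof of Proposition 4.2

Put $K=\lceil(1+\delta)nL/\rho\rceil$, $A=8\rho/\delta$ and $p=\epsilon\delta/8$.

**1°. Two far explanations of the same data.** Consider randomized tests based on $K$ observations that output independent sets of $\mathcal G$. They form a convex, weak\* compact set, on which each probability $P_\mu^K\{j\notin\mathcal A\}$ is affine and continuous. All these tests have risk greater than $\epsilon$. By the minimax theorem, there is a finitely supported prior on pairs $(J,\mu)$ with $\mu\in X_J$ under which every such test has $\mathrm{Prob}\{J\notin\mathcal A\}>\epsilon$.

Let $W_K$ be the sum of the observations. The posterior $\pi$ of $J$ is a function of $W_K$. We apply to $\pi$ the greedy procedure for weighted vertex cover [17].

Give each index $j$ the mass $\pi_j$ and run through the far pairs $\{j,k\}$ in a fixed order. Let $w_{jk}=w_{kj}$ be the smaller of the two remaining masses, and subtract it from both. At the end, let $w_{jj}$ be the mass left at $j$, and set all other entries of $w$ to zero.

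The matrix $w$ is symmetric, with row sums $\pi_j$. The set $\mathcal A=\{j:w_{jj}>0\}$ is independent in $\mathcal G$, and $\pi(\mathcal A^c)\le\sum_{j\ne k}w_{jk}$.

Given everything else, draw $J'=k$ with probability $w_{Jk}/\pi_J$. Then $(J',W_K)$ has the same law as $(J,W_K)$, and

$$\mathrm{Prob}\{J\text{ and }J'\text{ are far}\}>\epsilon .$$

Call a far pair $(j,k)$ of positive probability *heavy* if

$$\mathrm{Prob}\{J=j,J'=k\}\ge e^{-L}\max\big[\mathrm{Prob}\{J=j\},\mathrm{Prob}\{J=k\}\big].$$

The remaining far pairs have total probability at most $2Me^{-L}\le\epsilon/2$. So $(J,J')$ is heavy with probability at least $\epsilon/2$.

**2°. Revealing the data gradually.** View $W_K$ as the endpoint of a process $W_s$, $0\le s\le K$. Given $\mu$, this process is

- Brownian motion with drift $\mu$ in the Gaussian o.s.;
- a Poisson process with intensity vector $\mu$ in the Poisson o.s.;
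- the sequence of partial sums in the Discrete o.s., where $s$ is an integer.

Given $(W_K,J,\mu,J')$, the path is the usual bridge, whose law depends only on $W_K$.

Let $\mathbf P^j$ be the law of the path given $J=j$. It is also the law given $J'=j$. Let $\mathbf P^{jk}$ be its law given $J=j$ and $J'=k$. For a heavy pair, $\mathbf P^{jk}\le e^L\mathbf P^j$ and $\mathbf P^{jk}\le e^L\mathbf P^k$. Hence

$$\mathrm{KL}(\mathbf P^{jk}\|\mathbf P^i)\le L,\qquad i\in\{j,k\}.\tag{6}$$

Let $\mathcal F_s$ be the natural filtration of the path. For $s<K$, put $Z_s=(W_K-W_s)/(K-s)$ and

$$z_s^{jk}=\mathbf E^{jk}[Z_s\mid\mathcal F_s],\qquad m_s^i=\mathbf E^i[Z_s\mid\mathcal F_s]=\mathbf E[\mu\mid\mathcal F_s,J=i].$$

Then $z_s^{jk}\in\mathrm{cl}\,\mathcal M$, and $m^i_s\in X_i$ by convexity.

According to the scheme, $Z_s$ is the drift, the intensity, or the law of the next step of the bridge. Conditioning on $\mathcal F_s$ shows that $z^{jk}_s$ and $m^i_s$ play the same role under $\mathbf P^{jk}$ and $\mathbf P^i$.

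Let $\tau$ be an independent uniform time in $[0,K)$, or in $\{0,\dots,K-1\}$ in the Discrete o.s. The standard formula for relative entropy in terms of drifts or intensities reads

$$\mathrm{KL}(\mathbf P^{jk}\|\mathbf P^i)=K\,\mathbf E^{jk}D(z_\tau^{jk}\|m_\tau^i),\qquad i\in\{j,k\}.\tag{7}$$

In discrete time this is the chain rule. In continuous time it is the Girsanov entropy formula; see [18] and [19, Chapters 7 and 19]. It applies because the density $d\mathbf P^{jk}/d\mathbf P^i$ is bounded and $m^i_s$ stays in a compact subset of $\mathcal M$.

For a heavy pair, (6) and (7) give $n\,\mathbf E^{jk}D(z^{jk}_\tau\|m^i_\tau)\le\rho/(1+\delta)$ for $i=j,k$. Consider the three events

$$nD(z_\tau^{jk}\|m_\tau^k)\le\rho,\qquad nD(z_\tau^{jk}\|m_\tau^j)\le A,\qquad K-\tau\ge\delta K/8 .$$

By Markov's inequality, the first has probability at least $\delta/2$. Each of the other two fails with probability at most $\delta/8$. Thus, with probability at least $(\epsilon/2)(\delta/4)=p$, the pair $(J,J')$ is heavy and all three events occur.

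We can therefore fix a time $s$ with $K-s\ge\delta K/8$, a value $J=j$, and a path up to time $s$, with the following property. Let $q$ be the resulting conditional law of $J'$, and abbreviate

$$z^k=z_s^{jk},\qquad y^k=m_s^k\in X_k,\qquad m=m_s^j\in X_j .$$

Then the set $U_0$ of indices $k$ that are far from $j$, have $q_k>0$, and satisfy

$$nD(z^k\|y^k)\le\rho,\qquad nD(z^k\|m)\le A\tag{8}$$

has $q(U_0)\ge p$. From now on, all probabilities are conditional on what has been fixed.

**3°. Averages over large sets are close to $X_j$.** For nonempty $U\subset U_0$, put

$$z^U=\frac1{q(U)}\sum_{k\in U}q_kz^k=\mathbf E[Z_s\mid J'\in U],\qquad x^U=\mathbf E[\mu\mid J'\in U]\in X_j .$$

We claim that

$$nD(z^U\|x^U)\le\frac AL\ln\frac1{q(U)}.\tag{9}$$

Fix a value of $\mu$ with $q_\mu:=\mathrm{Prob}\{J'\in U\mid\mu\}>0$. Conditioning further on $J'\in U$ multiplies the law of $W_K-W_s$ by a density bounded by $1/q_\mu$. So the relative entropy of the new law with respect to the old one is at most $\ln(1/q_\mu)$.

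The function $D(\cdot\|\mu)$ is the Legendre transform of the log-moment generating function of one observation. The variational formula for relative entropy, applied to linear functions, therefore gives

$$(K-s)\,D\big(\mathbf E[Z_s\mid\mu,J'\in U]\,\big\|\,\mu\big)\le\ln(1/q_\mu).$$

Average this over $\mu$ given $J'\in U$. Joint convexity of $D$, Jensen's inequality, and $\mathbf E[1/q_\mu\mid J'\in U]\le1/q(U)$ yield

$$(K-s)D(z^U\|x^U)\le\ln(1/q(U)).$$

Since $n/(K-s)\le8n/(\delta K)\le A/L$, inequality (9) follows.

**4°. Truncation.** We construct a constant $B=B(A,\beta)\ge1$ and points $u^k\in\mathcal U$, $k\in U_0$, such that

$$nh^2(z^k,u^k)\le\beta^2/4,\qquad n\|u^k-m\|_m^2\le2AB.\tag{10}$$

In the Gaussian o.s., take $B=1$ and $u^k=z^k$.

In the other two schemes, $D(z\|m)=\sum_\ell m_\ell\varphi(z_\ell/m_\ell)$ with $\varphi(v)=v\ln v-v+1$. For $B>e$, let $[v]$ be the point of $[1/B,B]$ nearest to $v$. For all $v\ge0$,

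$$\big(\sqrt v-\sqrt{[v]}\big)^2\le e_B\,\varphi(v),\qquad([v]-1)^2\le2B\,\varphi(v),$$

where

$$e_B=\max\Big\{\frac1{\ln B-1},\ \frac1{B\varphi(1/B)}\Big\}.$$

For the first inequality, bound its left-hand side by $v$ when $v>B$ and by $1/B$ when $v<1/B$. The second follows from $\varphi''\ge1/B$ on $(0,B]$ and $\varphi([v])\le\varphi(v)$.

Since $e_B\to0$ as $B\to\infty$, we can choose $B$ with $e_BA\le\beta^2/4$. By (8), the points with entries $u^k_\ell=m_\ell\,[z^k_\ell/m_\ell]$ satisfy (10).

**5°. The star.** Set

$$\lambda=10AB^2,\qquad L_0=\frac{4A}{\beta^2}\ln\frac1{p\,c_t}.$$

Apply Lemma A.1 to $v^k=\sqrt n\,(u^k-m)$, with the inner product $\langle\cdot,\cdot\rangle_m$ and $r^2=2AB$. We obtain a set $U$ with $q(U)\ge pc_t$, and indices $k_1,\dots,k_t\in U$. Define

$$j_i=k_i,\quad y_i=y^{k_i},\quad z_i=z^{k_i},\quad u_i=u^{k_i},\quad x=x^U,\quad u_0=\frac1{q(U)}\sum_{k\in U}q_ku^k .$$

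Condition $(a)$ of (4) follows from (8). The first inequalities in $(b)$ follow from (10).

By (9), the bound $h^2\le D$, and $L\ge L_0$, we have $nh^2(x,z^U)\le\beta^2/4$. By (10) and joint convexity, $nh^2(z^U,u_0)\le\beta^2/4$. The triangle inequality gives the last inequality in $(b)$.

Finally, $\|\cdot\|_{u_0}^2\le B\|\cdot\|_m^2$. This is trivial in the Gaussian o.s., and follows from $u_0\ge m/B$ otherwise. Lemma A.1 therefore gives $(c)$ with constant $5r^2B=\lambda$. $\square$
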